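\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Tail diameter lower bounds for three-dimensional connected layer families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In 2010, Eisenbrand, H\"ahnle, Razborov, and Rothvo\ss{} showed that a $d$-dimensional connected layer family on $n$ symbols has diameter at most $2^{d-1}n$, and H\"ahnle conjectured the bound $d(n-1)$. The two coefficients first differ in dimension three, where the Polymath~3 project left open whether the maximum diameter is closer to $3n$ or to $4n$. We construct three-dimensional connected layer families of diameter at least $\frac{29}{8}n-O(n^{4/5})$, so for large $n$ it is closer to $4n$. The same method shows that in every fixed dimension $d\geq3$, connected layer families violate H\"ahnle's bound for all large $n$. The examples are abstract set systems, and we make no claim about the conjecture for convex polyhedra.
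\end{abstract}

\section{Introduction}

The classical upper bounds on the diameter of a $d$-dimensional polyhedron with $n$ facets use very little geometry. The arguments of Kalai and Kleitman (see~\cite{KK}) and of Larman (see~\cite{Larman}) rest on the fact that every face has a connected graph. Eisenbrand et al.\ (see~\cite{EHRR}) isolated this fact in the definition of a connected layer family, in which the facets become $n$ symbols and the vertices become sets of $d$ symbols. A lower bound for connected layer families therefore limits how far such arguments can be improved.

Gallagher and Kim (see~\cite{GK}) study tail bounds, which hold once $n$ is large in terms of $d$. They iterate the Kalai-Kleitman inequality to get a binomial bound, and deduce that polyhedra have diameter at most $n^{1+\varepsilon}$ when $n\geq 2^{32d/\varepsilon^2}$. They remark that similar binomial bounds hold for the subset partition graphs with dimension reduction of~\cite{Kim}, which include connected layer families. They also suggest that a sharper form of their argument might give the bound $d(n-1)$ conjectured by H\"ahnle.

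In fixed dimension, the maximum diameter of connected layer families grows linearly in $n$, so the best possible tail bound is governed by one coefficient. H\"ahnle's conjecture, in the abstract form given in~\cite[Conjecture 3.4]{Santos}, predicts that this coefficient is $d$. The prediction is correct for $d\leq2$. For $d=3$, the coefficient was known to lie between $3$ and $4$. Santos reports that the Polymath~3 project tried without success to decide which value is nearer the truth (see~\cite[Section 3.4]{Santos}).

Our main result is Theorem~\ref{theorem:main}, which shows that the coefficient in dimension three is at least $\frac{29}{8}=3.625$. We also obtain the lower bound $2d-3$ for $d\geq4$. Thus no argument valid for all connected layer families can give H\"ahnle's bound in any dimension $d\geq3$, even as a tail bound. In dimension three, such an argument cannot lower the known coefficient $4$ by as much as ten percent.

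Section~\ref{section:previous} gives definitions and earlier bounds. Section~\ref{section:sustain} presents two constructions which keep a large set of symbols active for a long time. Section~\ref{section:iterating} iterates these constructions according to a schedule given by stars in a complete bipartite graph. Section~\ref{section:tail} exhibits the schedules and derives the lower bounds, and Section~\ref{section:remarks} discusses what remains open.

\section{Previous bounds}\label{section:previous}

All intervals are intervals of integers, and the empty set counts as an interval. A \emph{$d$-dimensional layer family} on a finite set $V$ of symbols is a nonempty collection $\F$ of $d$-element subsets of $V$, together with a \emph{time} $T(F)\in\Z$ for each $F\in\F$. The members with a given time form a \emph{layer}. The \emph{life} of a set $S\subseteq V$ is
\[
I(S)=\{T(F) : S\subseteq F\in\F\}.
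\]
We say that $S$ is \emph{covered} if $I(S)\neq\emptyset$, and that $S$ is \emph{active} at the times in $I(S)$. The family is \emph{connected} if $I(S)$ is an interval for every $S\subseteq V$, including $S=\emptyset$. Equivalently, whenever $T(F)<t<T(F')$, some member with time $t$ contains $F\cap F'$, which is the condition in~\cite{EHRR}. The \emph{diameter} of a connected layer family is one less than its number of layers.

Let $\Delta_{CLF}(d,n)$ be the maximum diameter of a $d$-dimensional connected layer family on $n$ symbols, and let $h(d,n)=\Delta_{CLF}(d,n)+1$. The function $h(d,n)$ is nondecreasing in $n$. It is also superadditive, since families on disjoint sets of symbols can be placed one after the other. Eisenbrand et al.\ proved $h(d,n)\leq 2^{d-1}n$ (see~\cite{EHRR}). By Fekete's lemma, the \emph{tail coefficient}
\[
c_d=\lim_{n\to\infty}\frac{\Delta_{CLF}(d,n)}{n}
\]
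exists, and $c_d\leq2^{d-1}$. Mizuno and Sukegawa (see~\cite{MS}) observed that linear bounds of this kind already imply tail-almost-linear bounds. Liu, Ge, and Ye (see~\cite{LGY}) recently sharpened the iteration of Gallagher and Kim, but their estimates do not improve the linear bound in fixed dimension.

The previous lower bounds on $c_d$ come from the Polymath~3 project, as recorded in~\cite[Section 3]{Santos}. If members are allowed to be multisets, then assigning to each $d$-element multiset of $\{1,\dots,n\}$ the sum of its elements gives a connected family of diameter $d(n-1)$. H\"ahnle conjectured that this is optimal, and the conjecture holds for $d\leq2$ (see~\cite[Corollary 3.15]{Santos}). For $d=3$, the known bounds for multisets are $3n-3$ and $4n-4$, and the conjecture was verified for $n\leq8$. For sets, the project showed $\Delta_{CLF}(2,n)\geq2n-O(\sqrt n)$. Our examples use only sets, so the lower bounds apply in both settings.

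Larger diameters are known when $d$ grows with $n$. Eisenbrand et al.\ used disjoint covering designs to obtain diameter $\Omega(n^2/\log n)$ for $d=n/4$. A family of polytopes of superpolynomial diameter has recently been reported by OpenAI (see the account in~\cite{CW}), which would contradict H\"ahnle's bound in high dimension. We do not use this report. No polyhedral example can settle the three-dimensional question, since $3$-polyhedra have diameter at most $n-3$ (see~\cite{Klee}).

\section{Keeping many symbols active}\label{section:sustain}

In this section, we build the pieces from which our families are assembled. The starting point is the Polymath~3 example above, converted from multisets to sets with a small loss. As in~\cite{EHRR}, we replace one layer by many disjoint coverings.

\begin{lemma}\label{lemma:sum}
Let $d\geq2$, $q\geq1$, and $s>d^2$, and put $K=s-d^2$. For $S\subseteq[0,q)\times\Z_s$, let $\sigma(S)$ be the sum of the first coordinates of the elements of $S$. There is a $d$-dimensional connected layer family on $[0,q)\times\Z_s$ such that, for $1\leq j\leq d$, every set $S$ of size $d-j$ has life
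\begin{equation}\label{equation:life}
I(S)=K\sigma(S)+\bigl[\,0,\;K(j(q-1)+1)\,\bigr).
\end{equation}
\end{lemma}
\begin{proof}
For a $d$-element set $F$, let $\rho(F)\in[0,s)$ be the sum of its second coordinates modulo $s$. If $\rho(F)<K$, include $F$ with time $K\sigma(F)+\rho(F)$. Otherwise, call $F$ \emph{spare}.

Fix a set $S$ of size $d-1$ and $x\in[0,q)$. The $d$-element sets of the form $S\cup\{(x,u)\}$ attain all but at most $d-1$ values of $\rho$. For each value $y\in[0,K)$ which they miss, call $(S,x,y)$ a \emph{request}, and join this request to every spare set of the form $S\cup\{(x,u)\}$. Each request is joined to at least $d^2-(d-1)$ spare sets. Each spare set is joined to at most $d(d-1)$ requests, since there are $d$ choices for $S$, each of which determines $x$ and allows at most $d-1$ values of $y$. By Hall's theorem, the requests can be matched to distinct spare sets. Include the set $F$ matched to $(S,x,y)$ with time $K\sigma(F)+y$, and discard the unmatched spare sets.

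The members of the form $S\cup\{(x,u)\}$ now have exactly the times in $K(\sigma(S)+x)+[0,K)$. Taking the union over $x$ proves~\eqref{equation:life} for $j=1$. For $j>1$, the life of $S$ is the union of the lives of its supersets of size $d-1$. Since $s\geq d$, the $j-1$ added symbols can have arbitrary first coordinates, and~\eqref{equation:life} follows. A set of size at least $d$ has at most one time in its life, so the family is connected.
\end{proof}

We will combine many small families. If they cover different pairs of symbols, then little has to be checked.

\begin{lemma}\label{lemma:union}
Let $d\geq2$, and let $\F_1,\dots,\F_k$ be $d$-dimensional connected layer families such that no two-element set is covered by more than one of them. Then their union is a layer family. It is connected provided that the lives of $\emptyset$ and of all single symbols in the union are intervals.
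\end{lemma}
\begin{proof}
A set $S$ with $|S|\geq2$ is covered by at most one $\F_i$. Hence each member of the union has a single time, and the life of $S$ in the union is either empty or equal to its life in one $\F_i$.
\end{proof}

We say that a connected layer family on $V$ \emph{sustains $V$ for $\tau$ steps} if some interval of $\tau\geq1$ times, called the \emph{core}, lies in the life of every symbol of $V$. Symbols may also be active outside the core. Note that $I(\emptyset)$ is the union of the lives of the symbols. So if these lives are intervals with a common time, then $I(\emptyset)$ is an interval as well.

Our first construction uses the pairs inside one set. Let $p$ be a prime and let $W\leq p$. A \emph{line} of slope $\mu\in\Z_p$ in $[0,W)\times\Z_p$ is a set $\{(i,\mu i+\nu):i\in[0,W)\}$ with $\nu\in\Z_p$. The $p$ lines of one slope partition $[0,W)\times\Z_p$, and lines of different slopes share at most one point.

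\begin{lemma}\label{lemma:lines}
Let $d,q,s,K$ be as in Lemma~\ref{lemma:sum}, and put $\lambda=K((d-1)(q-1)+1)$. Let $p\geq qs$ be a prime, and let $\mu_0,\dots,\mu_{t-1}$ be distinct slopes, where $t\geq2$. There is a $d$-dimensional connected layer family which sustains $[0,qs)\times\Z_p$ for $(t-1)\lambda$ steps and in which every covered pair lies on a line with one of these slopes.
\end{lemma}
\begin{proof}
Number the symbols of the family in Lemma~\ref{lemma:sum} by $i\in[0,qs)$. By~\eqref{equation:life} with $j=d-1$, symbol $i$ has life $[o_i,o_i+\lambda)$ for some $o_i$ with $0\leq o_i\leq K(q-1)<\lambda$.

On every line of slope $\mu_a$, place a copy of this family with all times increased by $a\lambda$, letting the point with first coordinate $i$ play the role of symbol $i$. No pair is covered by two copies. A point with first coordinate $i$ lies on one line of each slope, so its life in the union is $[o_i,o_i+t\lambda)$. This interval contains $[\lambda,t\lambda)$, and Lemma~\ref{lemma:union} applies.
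\end{proof}

Our second construction uses the pairs between two sets, together with only a few pairs inside one of them.

\begin{lemma}\label{lemma:hosts}
Let $d\geq3$, $k\geq2$, and $1\leq\ell\leq h(d-1,w)$. Let $X,Y_0,\dots,Y_{k-1}$ be disjoint sets with $|X|\geq k\ell$ and $|Y_i|=w$, and put $Y=Y_0\cup\dots\cup Y_{k-1}$. There is a $d$-dimensional connected layer family which sustains $X\cup Y$ for $(k-1)\ell$ steps and in which every covered pair either joins $X$ to $Y$ or lies inside one $Y_i$.
\end{lemma}
\begin{proof}
Take $\ell$ consecutive layers of a $(d-1)$-dimensional connected layer family on $w$ symbols, and give them the times $[0,\ell)$. We may assume every symbol is covered. Indeed, if $z$ is not, choose a member $F$ and $y\in F$, and add $(F\setminus\{y\})\cup\{z\}$ to the layer of $F$. Sets containing $z$ then have at most one time in their lives, and no other life changes. Let $(\mathcal G_i,T_i)$ be a copy of the resulting family on $Y_i$, and write $I_i$ for lives in $\mathcal G_i$.

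Choose a surjection $\phi:X\to[0,k\ell)$, and let $a(x,i)\in[0,k\ell)$ be the residue of $\phi(x)+i\ell$ modulo $k\ell$. The members of our family are the sets $\{x\}\cup F$ with $x\in X$, $i\in[0,k)$, and $F\in\mathcal G_i$. Their times are
\[
T(\{x\}\cup F)=a(x,i)+T_i(F),
\]
where this sum is taken in $\Z$. The covered pairs are of the stated kinds. There are three types of nonempty covered sets.
\begin{enumerate}
\item A set $\{x\}\cup S$ with $\emptyset\neq S\subseteq Y_i$ has life $a(x,i)+I_i(S)$, which is an interval.
\item A nonempty covered set $S\subseteq Y_i$ has life $[0,k\ell)+I_i(S)$, because $x\mapsto a(x,i)$ is onto $[0,k\ell)$. This is an interval. It contains $[\ell,k\ell)$, since $\emptyset\neq I_i(S)\subseteq[0,\ell)$.
\item For $x\in X$, let $t\in[0,\ell)$ be the residue of $\phi(x)$ modulo $\ell$. The values $a(x,i)$ are $t,t+\ell,\dots,t+(k-1)\ell$ in some order. So $\{x\}$ has life $[t,t+k\ell)$, which contains $[\ell,k\ell)$.
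\end{enumerate}
Thus the family is connected and has core $[\ell,k\ell)$.
\end{proof}

For $d=3$, the two lemmas can be summarized as follows, ignoring lower-order terms. The pairs inside a set of size $m$ can sustain that set for $2m$ steps. The pairs between a set of size $m$ and a set of size $2m$, helped by a negligible fraction of the pairs inside the smaller set, can sustain both sets for $2m$ steps.

\section{Iterating the two constructions}\label{section:iterating}

In this section, we divide the symbols into a long sequence of blocks. Each block is sustained for a while by its own pairs. Then the pairs between this block and the next sustain parts of both, until the next block takes over. The following definition describes the handover.

Let $A$ and $B$ be disjoint sets of size $g$, and consider the complete bipartite graph between them. A \emph{$b$-star} consists of a center, $b$ leaves on the opposite side, and the $b$ edges from the center to the leaves. A \emph{round} is a nonempty collection of vertex-disjoint $b$-stars, whose centers may lie on either side. A sequence of rounds is \emph{ordered} if the rounds containing any given vertex of $A$ form an initial segment, and the rounds containing any given vertex of $B$ form a final segment. A \emph{$b$-relay of order $g$} is an ordered sequence of rounds in which no edge is used twice. If it has $r$ rounds, its \emph{rate} is $r/g$.

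Decompositions of complete bipartite graphs into rounds which contain every vertex are the classical star factorizations (see~\cite{Ushio} for $b=2$). Our best bound depends on rounds which omit some vertices. The next lemma reduces the construction of a relay to counting edges.

\begin{lemma}\label{lemma:average}
Let each of $A$ and $B$ be partitioned into $e$ groups of size $m$. Consider an ordered sequence of $r_0$ rounds of $b$-stars, possibly with repeated edges, in which the vertex set of each round is a union of groups. Suppose that between each group of $A$ and each group of $B$, the sequence uses at most $E$ edges, counted with multiplicity. Then there is a $b$-relay of rate $r_0m/(eE)$.
\end{lemma}
\begin{proof}
Identify each group with $\Z_m$. Replace each round by $m^2$ consecutive rounds, one for each $(\alpha,\beta)\in\Z_m^2$, obtained by translating every group of $A$ by $\alpha$ and every group of $B$ by $\beta$. Translation preserves the vertex set of a round, so the new sequence is ordered. The translates of an edge run once through all edges between the same two groups. Hence each edge is now used at most $E$ times. Label its uses by distinct elements of $\Z_E$.

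Next, replace each vertex $v$ by the vertices $(v,z)$ with $z\in\Z_E$. If a round uses the edge from $u\in A$ to $v\in B$ with label $y$, replace this use by the $E$ edges from $(u,z)$ to $(v,z+y)$. Each star becomes $E$ vertex-disjoint $b$-stars, which together contain all copies of its vertices. So we again have an ordered sequence of rounds, and now no edge is used twice. It has $r_0m^2$ rounds and order $emE$.
\end{proof}

\begin{theorem}\label{theorem:assembly}
Let $d\geq3$, and suppose there is a $b$-relay of order $g$ with $r$ rounds. Let $s>d^2$, let $p\geq\max\{gs^2,2r+2\}$ be a prime, and let $1\leq\ell\leq\min\{bs^2,h(d-1,s^2)\}$. Put
\[
\lambda=(s-d^2)\bigl((d-1)(gs-1)+1\bigr).
\]
Then, for every $N\geq1$,
\begin{equation}\label{equation:assembly}
h(d,Ngs^2p)\geq N(p-2r-1)\lambda+(N-1)\,r\,(p-1)\,\ell.
\end{equation}
\end{theorem}
\begin{proof}
Let the blocks $V_1,\dots,V_N$ be disjoint copies of $[0,gs^2)\times\Z_p$. Divide each block into the $g$ \emph{cells}
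\[
[is^2,(i+1)s^2)\times\Z_p,\qquad i\in[0,g).
\]
For each $j<N$, take a copy of the relay in which $A$ is the set of cells of $V_j$ and $B$ is the set of cells of $V_{j+1}$. A block is involved in at most two relays. In each block, reserve $2r$ slopes, and assign a different reserved slope to each round of these relays.

We define a sequence of \emph{stages}. First comes a stage for $V_1$, then one stage for each round of the relay from $V_1$ to $V_2$ in order, then a stage for $V_2$, and so on, ending with a stage for $V_N$. Each stage receives one or more connected layer families.

The stage for $V_j$ receives the family of Lemma~\ref{lemma:lines} on $V_j$, with $q=gs$ and the $p-2r$ unreserved slopes. It sustains $V_j$ for $(p-2r-1)\lambda$ steps.

The stage for a round receives one family for each star of that round. Let $Y$ be the center cell of the star, and let $X$ be the union of its $b$ leaf cells. In the block containing $Y$, take the slope assigned to this round. The lines of that slope cut $Y$ into $p$ sets $Y_0,\dots,Y_{p-1}$ of size $s^2$. Since $|X|=bs^2p\geq p\ell$, Lemma~\ref{lemma:hosts} gives a family which sustains $X\cup Y$ for $(p-1)\ell$ steps.

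Translate the times so that the families of one stage have the same core, and so that the core of each stage begins immediately after the core of the preceding stage ends. Let $\F$ be the union of all the families. We check the hypotheses of Lemma~\ref{lemma:union}.

First, no pair is covered by two families. A pair of symbols in different blocks can be covered only by the family of a star which uses the edge between their cells, and there is at most one such star. Now consider a covered pair inside one block. It lies on a line, whose slope is determined by the pair. If this slope is unreserved, only the family of that block's own stage can cover the pair. If the slope is reserved, then it determines a round. In that round, only a star whose center cell contains the pair can cover it, and there is at most one such star.

Second, the life of each symbol $v\in V_j$ is an interval. Since relays are ordered, $v$ takes part in a final segment of the relay before $V_j$ (if any), in the stage for $V_j$, and in an initial segment of the relay after $V_j$ (if any). These stages are consecutive, so the union of their cores is an interval. The life of $v$ in $\F$ is a union of intervals, one for each of these stages, each containing the core of its stage. Hence it is an interval.

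Finally, $I(\emptyset)$ contains the interval formed by all the cores. It is the union of the lives of the symbols, each of which meets this interval, so it is an interval too. Thus $\F$ is connected. Its number of layers is at least the total length of the cores, which is the right side of~\eqref{equation:assembly}.
\end{proof}

\begin{corollary}\label{corollary:recursion}
Let $d\geq3$, and let $b$ be a positive integer with $b\leq c_{d-1}$. If there is a $b$-relay of rate $\theta$, then
\[
c_d\geq d-1+b\theta.
\]
\end{corollary}
\begin{proof}
Fix the relay, and apply Theorem~\ref{theorem:assembly} with $N=s$, with $\ell=\min\{bs^2,h(d-1,s^2)\}$, and with any admissible prime $p$. As $s\to\infty$, we have $p\to\infty$, $\ell/s^2\to b$, and $\lambda/(gs^2)\to d-1$. Dividing~\eqref{equation:assembly} by $Ngs^2p$ gives $c_d\geq d-1+br/g$.
\end{proof}

\section{Tail-linear lower bounds for connected layer families}\label{section:tail}

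In this section, we apply Section~\ref{section:iterating} to two relays. The first keeps both blocks fully active throughout the handover, and it already exceeds H\"ahnle's bound.

\begin{theorem}\label{theorem:all-d}
We have $c_3\geq\frac72$, and $c_d\geq2d-3$ for every $d\geq4$.
\end{theorem}
\begin{proof}
Let $A$ and $B$ each be one group of size $b+1$. Choose one vertex on each side, and make each chosen vertex the center of a star whose leaves are the $b$ unchosen vertices on the other side. This is a round with $2b$ edges. By Lemma~\ref{lemma:average}, there is a $b$-relay of rate $(b+1)/(2b)$. So Corollary~\ref{corollary:recursion} gives
\begin{equation}\label{equation:simple}
c_d\geq d-1+\frac{b+1}{2}\qquad\text{for every positive integer } b\leq c_{d-1}.
\end{equation}
Lemma~\ref{lemma:sum} with $d=2$ and $q=s\geq5$ shows that
\begin{equation}\label{equation:rank-two}
h(2,s^2)\geq(s-4)(2s-1),
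\end{equation}
which recovers the known inequality $c_2\geq2$. Taking $d=3$ and $b=2$ in~\eqref{equation:simple} gives $c_3\geq\frac72$. For $d\geq4$, we may take $b=2d-5$ by induction, and~\eqref{equation:simple} gives $c_d\geq2d-3$.
\end{proof}

The value $\frac72$ is exactly halfway between the previous bounds. To pass it, we let half of the new block enter late and half of the old block leave early. The first and last rounds then use fewer edges, so the same supply of edges lasts for more rounds.

\begin{lemma}\label{lemma:relay}
There is a $2$-relay of rate $\frac{13}{16}$.
\end{lemma}
\begin{proof}
Let $A=P\cup Q$ and $B=R\cup S$, where the four groups have elements $P_i,Q_i,R_i,S_i$ for $i\in\{0,1,2\}$. Write $(v;x,y)$ for the star with center $v$ and leaves $x$ and $y$. Define four rounds:
\[
\begin{array}{rllll}
\text{I}: & (R_0;P_0,Q_0), & (R_1;P_1,Q_1), & (R_2;P_2,Q_2), & \\[2pt]
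\text{II}: & (P_0;R_0,R_1), & (P_1;R_2,S_2), & (S_0;Q_0,Q_1), & (S_1;Q_2,P_2),\\[2pt]
\text{III}: & (Q_0;R_1,R_2), & (R_0;Q_1,Q_2), & (P_0;S_1,S_2), & (S_0;P_1,P_2),\\[2pt]
\text{IV}: & (Q_0;R_0,S_0), & (Q_1;R_1,S_1), & (Q_2;R_2,S_2). &
\end{array}
\]
The stars in each round are vertex-disjoint. Take two copies of round I, then six of round II, then three of round III, and then two of round IV. The table lists the vertex set of each round and the number of edges which one copy uses between each pair of groups.
\[
\begin{array}{c|c|c|cccc}
\text{round} & \text{copies} & \text{vertex set} & PR & PS & QR & QS\\ \hline
\text{I} & 2 & P\cup Q\cup R & 3 & 0 & 3 & 0\\
\text{II} & 6 & P\cup Q\cup R\cup S & 3 & 2 & 0 & 3\\
\text{III} & 3 & P\cup Q\cup R\cup S & 0 & 4 & 4 & 0\\
\text{IV} & 2 & Q\cup R\cup S & 0 & 0 & 3 & 3\\ \hline
\text{all copies} & 13 & & 24 & 24 & 24 & 24
\end{array}
\]
The vertex sets show that the sequence is ordered. Lemma~\ref{lemma:average} with $r_0=13$, $m=3$, $e=2$, and $E=24$ gives a relay of rate $\frac{39}{48}=\frac{13}{16}$.
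\end{proof}

\begin{theorem}\label{theorem:main}
As $n\to\infty$,
\[
\Delta_{CLF}(3,n)\geq\frac{29}{8}\,n-O(n^{4/5}).
\]
In particular, $\frac{29}{8}\leq c_3\leq4$.
\end{theorem}
\begin{proof}
Fix the relay of Lemma~\ref{lemma:relay}, with order $g$ and $r=\frac{13}{16}g$ rounds. For large $n$, put $s=\lfloor n^{1/5}\rfloor$, and use Bertrand's postulate to choose a prime $p$ with $gs^2\leq p\leq2gs^2$. Let $N=\lfloor n/(gs^2p)\rfloor$. Then $N=\Theta(s)$ and $Ngs^2p=n-O(s^4)$.

Put $\ell=(s-4)(2s-1)$. By~\eqref{equation:rank-two}, we have $\ell\leq\min\{2s^2,h(2,s^2)\}$, so Theorem~\ref{theorem:assembly} applies with $d=3$ and $b=2$. Here $\lambda=(s-9)(2gs-1)$. Therefore,
\begin{align*}
h(3,n)&\geq N(p-2r-1)(s-9)(2gs-1)+(N-1)\,r\,(p-1)(s-4)(2s-1)\\
&=Ns^2p\,(2g+2r)\bigl(1-O(1/s)\bigr)\\
&=\Bigl(2+\frac{13}{8}\Bigr)n-O(n^{4/5}).
\end{align*}
The inequality $c_3\leq4$ is the bound of Eisenbrand et al.
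\end{proof}

\begin{corollary}\label{corollary:hahnle}
For each fixed $d\geq3$ and all sufficiently large $n$, we have $\Delta_{CLF}(d,n)>(d+\frac12)n$. Hence the inequality $\Delta_{CLF}(d,n)\leq d(n-1)$ holds for all $n\geq d$ if and only if $d\leq2$.
\end{corollary}
\begin{proof}
We have $c_3\geq\frac{29}{8}>\frac72$ by Theorem~\ref{theorem:main}, and $c_d\geq2d-3\geq d+1$ for $d\geq4$ by Theorem~\ref{theorem:all-d}. The inequality for $d\leq2$ is~\cite[Corollary 3.15]{Santos}.
\end{proof}

\section{Concluding remarks}\label{section:remarks}

We have not determined $c_3$. The constant $\frac{29}{8}$ comes from splitting each block into two groups, and we do not claim that it is optimal, even among constructions from relays. By Corollary~\ref{corollary:recursion}, any $2$-relay of rate greater than $\frac{13}{16}$ would improve it. We also made no attempt to keep $n$ small, and we do not know the least $n$ with $\Delta_{CLF}(3,n)>3(n-1)$.

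Corollary~\ref{corollary:hahnle} does not refute the bound $d(n-1)$ for polyhedra, which is the form considered in~\cite{GK}. It shows that a proof of this bound in any one dimension $d\geq3$ must use more than the connectivity of layers, however large $n$ is assumed to be. Our families do not satisfy the additional condition, valid for simple polyhedra, that each set of $d-1$ symbols lies in at most two members. It would be interesting to find the least dimension in which H\"ahnle's bound fails for normal pseudomanifolds, where this condition holds.

\end{document}
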